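# FRACTIONAL ORDERS OF DESCENT AND GROWTH IN CONE CONSTRAINED MULTI-OBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the points of a cone constrained multi-objective problem that pass the second-order necessary condition and fail the second-order sufficient condition. We assume Lipschitz second derivatives and Robinson's constraint qualification. First, for reducible cones, we estimate descent and growth at such points by two linearized error bounds. Secondly, we show that first and second derivatives never settle efficiency at such a point if the cone is polyhedral, whereas for every other closed convex cone they can settle it either way. Finally, for a product of $k\ge1$ second-order cones of dimension at least three, and for the semi-definite cone of order $k+1$, we find the least orders of descent and growth at nondegenerate points of this kind. With $l$ objectives, the least order of descent is $2+1/\min\{2^l-1,2^k\}$. The least order of growth is $2+1/\min\{2^{l-1},2^k\}$, except for $l=k+1$, when it is $2+2/(2^l-1)$.

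## 1. Introduction

For a convex cone $P$, we write $P^*$ for its dual cone and $\operatorname{lin}P$ for $P\cap(-P)$. The letter $c$, without a subscript, denotes a positive constant that may change from line to line. A map is called *smooth* if it has locally Lipschitz second derivatives.

Let $K$ be a closed convex cone in a finite dimensional Hilbert space $Y$, and let $f:\mathbb R^n\to\mathbb R^l$ and $G:\mathbb R^n\to Y$ be smooth. Our subject is the problem
$$\min\ f(x)\quad\text{s.t.}\quad G(x)\in K. \tag{1}$$
Fix a point $\bar x$ of the feasible set $\Phi$ and put $\psi(x)=\max_i\,[f_i(x)-f_i(\bar x)]$.

**Definition 1.1.** The point $\bar x$ is *locally weak efficient* if $\psi\ge0$ on $\Phi$ near $\bar x$. It is *locally efficient* if no $x\in\Phi$ near $\bar x$ has $\psi(x)\le0$ and $f(x)\ne f(\bar x)$.

**Definition 1.2.** There is *growth of order* $\rho$ at $\bar x$ if $\psi(x)\ge c\|x-\bar x\|^\rho$ for all $x\in\Phi$ near $\bar x$ (compare [12]). There is *descent of order* $\rho$ if $\psi(x)\le-c\|x-\bar x\|^\rho$ along a sequence in $\Phi\setminus\{\bar x\}$ that tends to $\bar x$.

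Let $L(x,\theta,\lambda)=\theta^Tf(x)+\langle\lambda,G(x)\rangle$. The multiplier set and the critical cone are
$$\Lambda=\Big\{(\theta,\lambda):\nabla_xL(\bar x,\theta,\lambda)=0,\ \theta\in\mathbb R^l_+,\ \textstyle\sum_i\theta_i=1,\ \lambda\in N_K(G(\bar x))\Big\},$$
$$C=\{d: DG(\bar x)d\in T_K(G(\bar x)),\ \nabla f_i(\bar x)^Td\le0\text{ for all }i\}.$$
With $\sigma$ the support function and $T_K^2$ the second-order tangent set, define on $C$
$$q(d)=\sup_{(\theta,\lambda)\in\Lambda}\Big\{d^T\nabla^2_{xx}L(\bar x,\theta,\lambda)d-\sigma\big(\lambda\mid T^2_K(G(\bar x),DG(\bar x)d)\big)\Big\}.$$
We always assume Robinson's constraint qualification $0\in\operatorname{int}\{G(\bar x)+DG(\bar x)\mathbb R^n-K\}$. For upper second-order regular cones with nonempty convex second-order tangent sets, Zhang, Zhang and Zhang [20] proved that

* **(N)** $\Lambda\neq\emptyset$ and $q\ge0$ on $C$ is necessary for local weak efficiency;
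* **(S)** $\Lambda\neq\emptyset$ and $q>0$ on $C\setminus\{0\}$ is sufficient for local efficiency.

**Definition 1.3.** The point $\bar x$ is a *borderline point* if (N) holds and (S) fails. It is *nondegenerate* if $DG(\bar x)\mathbb R^n+\operatorname{lin}T_K(G(\bar x))=Y$.

Conditions (N) and (S) extend the "no-gap" conditions for one objective [6, 8]; see [4, 5] for earlier multi-objective results. Later work has weakened the constraint qualification [9], or obtained the inequality for every multiplier under constant rank assumptions [1]. At a borderline point, this theory excludes descent and growth of order two, but gives no further rate. Without constraints and with one objective, Taylor's formula excludes every order below three. We are not aware of work asking whether this remains true for Problem (1).

In this paper we show that it does not, and we find the correct orders. On the cone $S^2_+$ of positive semi-definite $2\times2$ matrices, the origin is a borderline point for
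$$f(X)=(X_{11}-X_{00}^2,\ -X_{00}X_{01}).$$
Yet there is descent of order $5/2$ along $(X_{00},X_{01},X_{11})=(t,\frac12t^{3/2},\frac14t^2)$. No terms of order three in $f$ or $G$ can restore optimality. Thus first and second derivatives can rule out a point that (N) accepts. They can also certify a point that (S) misses. We prove that both effects occur for every non-polyhedral cone, and for no polyhedral cone.

Our main result concerns a product of $k\ge1$ second-order cones of dimension at least three, or the cone $S^{k+1}_+$. Over all nondegenerate borderline points of smooth problems with $l$ objectives and any number of variables, the least orders are as follows.

| | $l\le k$ | $l=k+1$ | $l\ge k+2$ |
|---|---|---|---|
| descent | $2+\dfrac1{2^l-1}$ | $2+\dfrac1{2^k}$ | $2+\dfrac1{2^k}$ |
| growth | $2+\dfrac1{2^{l-1}}$ | $2+\dfrac2{2^l-1}$ | $2+\dfrac1{2^k}$ |

*Table 1. Least orders at nondegenerate borderline points.*

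Both orders equal three for one objective, and both are below three for two or more. Theorem 4.3 gives sharp bounds, in terms of two local invariants, without nondegeneracy.

Our main tool is the Hölder error bound of Sturm [19], as extended by Luo and Sturm [16] and Lourenço [14]. That bound supplies powers of $1/2$. The denominators $2^l-1$ come from further arguments, which retain a complementarity term in one case and reverse a critical direction in the other. The chains in our examples adapt those of Sturm [19] and Khachiyan (see [17]). Ding [10] has related such error bounds to growth of higher order in Burer–Monteiro factorizations. Whether a jet decides an unconstrained extremum was studied by Barone-Netto [2].

Section 2 proves the basic estimates. Section 3 treats arbitrary closed convex cones. Section 4 computes the orders for polyhedral, second-order and semi-definite cones, and Section 5 concludes.

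## 2. Basic theorems for descent and growth

From now on $\bar x=0$. Robinson's constraint qualification gives [8, Theorem 2.87]
$$\operatorname{dist}(x,\Phi)\le c\operatorname{dist}(G(x),K)\quad\text{for }x\text{ near }0. \tag{2}$$
A *companion* of Problem (1) is a smooth problem with the same cone whose data have the same values and the same first and second derivatives at $0$. Put
$$\omega=\liminf_{x\to0,\ x\in\Phi\setminus\{0\}}\psi(x)/\|x\|^3,$$
with $\omega=+\infty$ if $0$ is isolated in $\Phi$. The following elementary fact explains the role of the order three.

**Proposition 2.1.** *If $\omega=+\infty$, then $0$ is locally efficient for every companion. If $\omega=-\infty$, it is locally weak efficient for none. If $\omega$ is finite, it is locally efficient for one companion and not locally weak efficient for another.*

*Proof.* Mark the objects of a companion by a tilde. The companion also satisfies Robinson's constraint qualification. For $x\in\Phi$ we have $\operatorname{dist}(\tilde G(x),K)=O(\|x\|^3)$. By (2), some $\tilde x\in\tilde\Phi$ satisfies $\|\tilde x-x\|=O(\|x\|^3)$, and then $\tilde\psi(\tilde x)=\psi(x)+O(\|x\|^3)$. Hence $\tilde\omega\le\omega+c$, and by symmetry $\omega\le\tilde\omega+c$. This proves the first two assertions. For the third, add the smooth function $\pm(|\omega|+1)\|x\|^3$ to every objective. ∎

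**Definition 2.2** ([8, Section 3.4.4]). The cone $K$ is *reducible* at $\bar y=G(0)$ if it coincides near $\bar y$ with $\Xi^{-1}(K_0)$. Here $K_0$ is a pointed closed convex cone in a Euclidean space $Z$, and $\Xi$ is a $C^\infty$ map with $\Xi(\bar y)=0$ and $D\Xi(\bar y)$ onto.

Assume reducibility for the rest of this section. By [8, Proposition 3.136], the hypotheses of [20] hold. With derivatives taken at $\bar y$, we have $N_K(\bar y)=-D\Xi^*K_0^*$ and
$$T^2_K(\bar y,h)=\{w: D\Xi\, w+D^2\Xi(h,h)\in T_{K_0}(D\Xi\, h)\}.$$
So if $\lambda=-D\Xi^*\nu$ with $\nu\in K_0^*$ and $\langle\lambda,h\rangle=0$, the sigma term equals $\langle\nu,D^2\Xi(h,h)\rangle$. Put
$$F=(f-f(0),\,-\Xi\circ G),\qquad A=DF(0),\qquad B=\tfrac12D^2F(0),$$
$$P=\mathbb R^l_+\times K_0,\qquad e=((1,\dots,1),0),\qquad M=P^*\cap\ker A^*.$$
Identifying $(\theta,\lambda)$ with $\mu=(\theta,\nu)$, we obtain
$$\Lambda=\{\mu\in M:\langle\mu,e\rangle=1\},\quad C=\{d:-Ad\in P\},\quad q(d)=2\sup_{\mu\in\Lambda}\langle\mu,B(d,d)\rangle. \tag{3}$$

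Robinson's constraint qualification says that $0$ is the only element of $M$ with $\theta=0$. It therefore holds for the constraint $\Xi(G(x))\in K_0$ as well. At a borderline point, $\Lambda$ is nonempty and compact, and $M=\mathbb R_+\Lambda$.

**Definition 2.3.** Let $V$ be a subspace and $D$ a closed convex cone. The pair $(V,D)$ has *exponent* $\tau\in(0,1]$ if
$$\operatorname{dist}(y,V\cap D)\le c\,[\operatorname{dist}(y,V)+\operatorname{dist}(y,D)]^\tau\quad\text{for }\|y\|\le1.$$
The cone $D$ has the *square root property* if for every $\mu\in D^*$ there is $c$ such that
$$\operatorname{dist}(y,D\cap\mu^\perp)^2\le c\|y\|\langle\mu,y\rangle\quad\text{for }y\in D.$$

Projection onto $D$ shows that the first inequality need only be checked for $y\in D$. By homogeneity it extends to any bounded set. We shall also use, for fixed $c$ and $\tau\in(0,1]$,
$$\max_{\eta\ge0}\,(ct\eta^{\tau/2}-\eta)=O\big(t^{1+\tau/(2-\tau)}\big). \tag{4}$$

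**Theorem 2.4.** *Let $K$ be reducible at $G(0)$, let $0$ be a borderline point, and let $V$ be the range of $A$. Then $\psi(x)\ge-c\|x\|^{2+\alpha}$ for $x\in\Phi$ near $0$ in each of the following cases.*

1. *The pair $(V,P)$ has exponent $\tau$, and $\alpha=\tau$.*
2. *We have $\Lambda=\{\mu\}$, the cone $P$ has the square root property, $(V,P\cap\mu^\perp)$ has exponent $\tau$, and $\alpha=\tau/(2-\tau)$.*

*Proof.* Let $x\in\Phi$ be near $0$ with $\psi(x)<0$. Put $t=\|x\|$, $u=x/t$ and $y=[\psi(x)e-F(x)]/t$. Then $y\in P$. Taylor's formula gives, uniformly in $\mu\in\Lambda$,
$$\psi(x)=t\langle\mu,y\rangle+t^2\langle\mu,B(u,u)\rangle+O(t^3). \tag{5}$$
Since $\langle\mu,y\rangle\ge0>\psi(x)$, we get $\psi(x)=O(t^2)$. Thus $y=-Au+O(t)$. In particular, $y$ is bounded and $\operatorname{dist}(y,V)=O(t)$.

Let $d$ be the projection of $u$ onto $C$. As $A$ has a linear right inverse on $V$,
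$$\|u-d\|\le c\operatorname{dist}(-Au,V\cap P)\le c\,[\operatorname{dist}(y,V\cap P)+t].$$
By (N), some $\mu\in\Lambda$ has $\langle\mu,B(d,d)\rangle\ge0$. With $\eta=\langle\mu,y\rangle\ge0$, formula (5) yields
$$\psi(x)\ge t\eta-ct^2[\operatorname{dist}(y,V\cap P)+t].$$

In case 1 the distance is $O(t^\tau)$, which proves the claim. In case 2 we have $V\subset\mu^\perp$, so the distance is at most $c(t+\sqrt\eta)^\tau$. Hence
$$\psi(x)\ge t(\eta-ct\eta^{\tau/2})-ct^{2+\tau}.$$
The claim follows from (4) and $\tau/(2-\tau)\le\tau$. ∎

Descent is thus controlled by an error bound for the critical cone. Growth is controlled by one for the multipliers.

**Theorem 2.5.** *Let $K$ be reducible at $G(0)$, let $0$ be a borderline point, and let $d\in C$ be a unit vector with $q(d)=0$. Then $\psi(x)\le c\|x\|^{2+\gamma}$ along a sequence in $\Phi\setminus\{0\}$ tending to $0$ in each of the following cases.*

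1. *The pair $(\ker A^*,P^*)$ has exponent $\tau$, and $\gamma=\tau$.*
2. *The cone $P^*$ has the square root property, $(\ker A^*,P^*\cap(Ad)^\perp)$ has exponent $\tau$, and $\gamma=\tau/(2-\tau)$.*
3. *We have $Ad=0$ and $\Lambda=\{\mu^0\}$, the pair $(\ker A^*,P^*)$ has exponent $\tau\le\frac12$, and $\gamma=2\tau/(2-\tau)$.*

*Proof.* It suffices to find, for small $t>0$, a point $x=\pm td+o(t)$ with
$$\operatorname{dist}(F(x),-P)=O(t^{2+\gamma}). \tag{6}$$
Indeed, (6) gives $\psi(x)\le ct^{2+\gamma}$, and (2) for the reduced constraint gives a feasible point within $O(t^{2+\gamma})$ of $x$.

Let $U=\{\mu\in P^*:\|\mu\|\le1\}$. Since $\operatorname{dist}(\cdot,-P)$ is the support function of $U$, the minimax theorem gives
$$\min_{\|h\|\le R}\operatorname{dist}(y+Ah,-P)=\max_{\mu\in U}\{\langle\mu,y\rangle-R\|A^*\mu\|\}. \tag{7}$$
For $\mu\in U$ write $a=\|A^*\mu\|$ and $\eta=-\langle\mu,Ad\rangle\ge0$. Then $\operatorname{dist}(\mu,\ker A^*)\le ca$. Considering $a\le\varepsilon$ and $a>\varepsilon$ separately, we have
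$$a^\tau\le\varepsilon^\tau+\varepsilon^{\tau-1}a\quad\text{for all }\varepsilon>0. \tag{8}$$

*Cases 1 and 2.* Let $v=B(d,d)$. By (3), $\langle\cdot,v\rangle\le0$ on $M$, so $\langle\mu,v\rangle\le\|v\|\operatorname{dist}(\mu,M)$. Note that $M\subset(Ad)^\perp$. For a fixed $c_0>0$, we therefore have $\langle\mu,v\rangle\le c_0a^\tau$ in case 1, and $\langle\mu,v\rangle\le c_0(a^\tau+\eta^{\tau/2})$ in case 2.

Take $y=Ad+tv$ and $R=c_0t^\tau$ in (7). By (8) with $\varepsilon=t$, we have $c_0ta^\tau-Ra\le c_0t^{1+\tau}$. The remaining terms are $-\eta\le0$ in case 1 and $c_0t\eta^{\tau/2}-\eta$ in case 2. By (4), the value of (7) is $O(t^{1+\gamma})$ in both cases. For a minimizer $h$, the point $x=t(d+h)$ satisfies
$$F(x)=t(y+Ah)+O(t^{2+\tau}),$$
and (6) follows.

*Case 3.* Let $\varepsilon=t^{2/(2-\tau)}$, so that $\varepsilon^\tau=t^\gamma$ and $t\varepsilon^{\tau-1}=t^{\gamma/2}$. If $\langle\mu^0,v\rangle\le0$, then $\langle\mu,v\rangle\le c\|v\|a^\tau$ on $U$. By (7) and (8), every such $v$ admits a vector $w$ with
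$$t\|w\|\le ct^{\gamma/2}\|v\|,\qquad\operatorname{dist}(v+Aw,-P)\le ct^\gamma\|v\|. \tag{9}$$

Apply this first to $v=B(d,d)$ to obtain $w$. Choose $\xi=\pm1$ so that $v'=2\xi tB(d,w)$ satisfies $\langle\mu^0,v'\rangle\le0$. Since $\|v'\|=O(t^{\gamma/2})$, a second application of (9) gives $w'$ with $t\|w'\|=O(t^\gamma)$. Put $x=t(\xi d+tw+tw')$. Using $Ad=0$ and $\gamma\le1$, we obtain
$$F(x)=t^2\big[(v+Aw)+(v'+Aw')+O(t^\gamma)\big].$$
As $\operatorname{dist}(\cdot,-P)$ is sublinear, (6) follows from (9). ∎

## 3. Borderline points for a general cone

By Proposition 2.1, first and second derivatives settle efficiency among smooth problems exactly when $\omega$ is infinite. We now find the cones for which this can happen at a borderline point.

**Theorem 3.1.** *For a closed convex cone $K$, the following are equivalent.*

1. *$K$ is polyhedral.*
2. *$\omega>-\infty$ at every borderline point of every smooth problem with cone $K$.*
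3. *$\omega<+\infty$ at every borderline point of every smooth problem with cone $K$.*

*If $K$ is not polyhedral, then 2 fails with two quadratic objectives and 3 fails with three, in both cases with $G$ linear and onto.*

*Proof.* A polyhedral cone is reducible at every point to a polyhedral $K_0$. By Hoffman's bound [11], a subspace and a polyhedral cone form a pair with exponent $1$. Case 1 of Theorems 2.4 and 2.5 then shows that $\omega$ is finite.

Suppose that $K$, and hence $K^*$, is not polyhedral. By a theorem of Klee [13], a closed convex cone $D$ is polyhedral if $D+\mathbb Rg$ is closed for all $g\in D$. So there are $g\in K^*$ and
$$h\in\operatorname{cl}(K^*+\mathbb Rg)\setminus(K^*+\mathbb Rg).$$
In particular, $\langle h,\cdot\rangle\ge0$ on $K\cap g^\perp$.

Let $\pi$ be the orthogonal projection onto $(\operatorname{lin}K)^\perp$. Then $K$ is reducible at $0$ with $\Xi=\pi$ and $K_0=\pi K\subset K$, so the sigma term vanishes there. Choose $p\in K^*$ with $\langle p,X\rangle\ge\|\pi X\|$ on $K$. The vectors $g,h,p$ are orthogonal to $\operatorname{lin}K$.

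*Failure of 2.* Let $G(X)=X$ and
$$f_1=\langle g,X\rangle-\langle p,X\rangle^2,\qquad f_2=\langle p,X\rangle\langle h,X\rangle.$$
Then $C=K\cap g^\perp$, and the multiplier $\theta=(0,1)$, $\lambda=0$ verifies (N).

For each integer $j\ge1$ we have $h+jg\notin K^*$. So some $u^j\in K_0$ satisfies $\langle p,u^j\rangle=1$ and $\langle h,u^j\rangle<-j\varepsilon_j$, where $\varepsilon_j=\langle g,u^j\rangle$. Here $\varepsilon_j>0$, because $h$ is nonnegative on $K\cap g^\perp$. Also $\varepsilon_j\to0$, because $\|u^j\|\le1$. At $X^j=2\varepsilon_ju^j$ we have
$$\|X^j\|\le2\varepsilon_j,\qquad f_1=-2\varepsilon_j^2,\qquad f_2<-4j\varepsilon_j^3.$$
Thus $\omega=-\infty$. Consequently (S) fails, and $0$ is a borderline point.

*Failure of 3.* On $\mathbb R\times Y$, let $G(z,X)=X$ and
$$f_1=z^2+\langle h,X\rangle,\qquad f_2=\langle g,X\rangle+z\langle p,X\rangle+\|X\|^2,\qquad f_3=-z.$$
Suppose that $\psi\le ct^3$ along a sequence of feasible points of norm $t\downarrow0$. Then $z\ge-ct^3$, and the bound on $f_2$ gives $\|X\|^2=O(t^3)$. Hence $z/t\to1$. Eventually the three terms of $f_2$ are nonnegative, so each is $O(t^3)$.

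It follows that $\pi X/t^2$ is bounded. Any cluster point $W$ satisfies $W\in K\cap g^\perp$ and, by the bound on $f_1$, also $\langle h,W\rangle\le-1$. This is impossible. Therefore $\omega=+\infty$, and (N) holds by necessity.

Every multiplier has $\theta_3=0$ and $\theta_1h+\theta_2g\in K^*$, which forces $\theta_1=0$. The critical direction $(1,0)$ thus has $q=0$, and (S) fails. ∎

**Remark 1.** The two examples are polynomial, so they remain valid in any class of smoother data. The undecidability in the polyhedral case uses $\|x\|^3$, and is asserted only for our class of smooth problems.

## 4. Sharp orders for three cones

Call a cone *admissible* if it is a finite product of polyhedral cones, second-order cones and isometric copies of cones $S^p_+$. Faces of admissible cones are admissible. Let $\kappa(D)$ be the sum of the following numbers over the factors of $D$:

* $0$ for a polyhedral factor;
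* $1$ for a second-order cone of dimension at least three;
* $p-1$ for a copy of $S^p_+$ with $p\ge2$.

These are the distances to polyhedrality of [15]. The next two lemmas are a version of the error bounds of [14, 16, 19]. We prove them because we need a precise count of the steps that lose a square root.

**Lemma 4.1.** *An admissible cone $D$ has the square root property. Moreover, let $V$ be a subspace, $\mu\in D^*\cap V^\perp$ and $D'=D\cap\mu^\perp$. If $(V,D')$ has exponent $\tau$, then $(V,D)$ has exponent $\tau/2$. If in addition $V\cap\operatorname{span}D\subset\operatorname{span}D'$, then $(V,D)$ has exponent $\tau$.*

*Proof.* We claim that for any $\mu\in D^*$, with $D'=D\cap\mu^\perp$, all $y\in D$ satisfy
$$\operatorname{dist}(y,D')^2\le c\|y\|\langle\mu,y\rangle,\qquad\operatorname{dist}(y,D')\le c\operatorname{dist}(y,\operatorname{span}D'). \tag{10}$$
It is enough to treat one factor.

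For a polyhedral factor, Hoffman's bound gives $\operatorname{dist}(y,D')\le c\langle\mu,y\rangle$, which implies both inequalities.

For $S^p_+$, choose a basis in which $\mu=\operatorname{diag}(0,H)$ with $H$ positive definite, and split $y$ into blocks. The projection of $y$ onto $\operatorname{span}D'$ is $\operatorname{diag}(y_{11},0)$, which lies in $D'$. Also $\|y_{22}\|\le\operatorname{tr}y_{22}\le c\langle\mu,y\rangle$ and $\|y_{12}\|^2\le\operatorname{tr}y_{11}\operatorname{tr}y_{22}$. This gives (10).

For a second-order cone, the cases where $\mu$ is zero or interior are immediate. Otherwise scale $\mu$ to $(1,-u)$ with $\|u\|=1$, and write $y=(y_0,\xi u+z)$ with $z\perp u$. The projection onto $\operatorname{span}D'$ is $\frac12(y_0+\xi)(1,u)\in D'$. Its squared distance to $y$ is
$$\tfrac12(y_0-\xi)^2+\|z\|^2\le2y_0(y_0-\xi)=2y_0\langle\mu,y\rangle.$$
This proves (10).

Now let $\mu\in V^\perp$, so that $V\cap D'=V\cap D$. For $y\in D$ with $\|y\|\le1$, the first inequality gives $\operatorname{dist}(y,D')\le c\operatorname{dist}(y,V)^{1/2}$. Under the additional inclusion, the second gives
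$$\operatorname{dist}(y,D')\le c\operatorname{dist}(y,V\cap\operatorname{span}D)\le c\operatorname{dist}(y,V).$$
Insert these estimates in the error bound for $(V,D')$. ∎

**Lemma 4.2.** *For an admissible cone $D$ and a subspace $V$, the pair $(V,D)$ has exponent $2^{-s}$, where $s$ is the least of the three numbers*
$$\kappa(D),\qquad\dim(V+\operatorname{span}D)-\dim V,\qquad\dim(V\cap\operatorname{span}D)-\dim(V\cap D).$$

*Proof.* We use induction on $\kappa(D)$. Write $D=D_1\times D_2\subset E_1\times E_2$, where $D_1$ collects the polyhedral factors. Put $H_1=V\cap(D_1\times E_2)$ and $H_2=E_1\times D_2$.

Suppose first that $H_1$ meets $\operatorname{ri}H_2$, as it does when $\kappa(D)=0$. A polyhedron and a closed convex set whose relative interior it meets satisfy a linear error bound on bounded sets [3]. Together with Hoffman's bound for $H_1$, this gives exponent $1$.

Otherwise, since $H_1$ is polyhedral, a hyperplane not containing $H_2$ separates the two cones [18, Theorem 20.2]. Its normal has the form $(0,\mu_2)$, where $\mu_2\in D_2^*\setminus D_2^\perp$ and
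$$-(0,\mu_2)\in H_1^*=V^\perp+(D_1^*\times\{0\}).$$
So some $\mu=(\mu_1,\mu_2)$ lies in $D^*\cap V^\perp$.

Pass from $D$ to $D'=D\cap\mu^\perp$. The first number drops, because $\mu_2\notin D_2^\perp$. The second drops, because $\mu$ vanishes on $V+\operatorname{span}D'$ but not on $D$. The third either drops or stays the same, and in the latter case $V\cap\operatorname{span}D\subset\operatorname{span}D'$. In both cases Lemma 4.1 completes the induction. ∎

Now let $K$ be a finite product of polyhedral, second-order and semi-definite cones. It is reducible at every point, factor by factor [7; 8, Section 3.4.4]. A polyhedral cone reduces to a polyhedral cone. A second-order cone reduces to itself at the vertex and to a polyhedral cone elsewhere. A semi-definite cone reduces to $S^p_+$, where $p$ is the corank of the matrix. Thus $P$ and $P^*$ are admissible. Put $\kappa=\kappa(P)=\kappa(P^*)$ and
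$$m=\dim\ker A^*=\dim\{(\theta,\lambda)\in\mathbb R^l\times\operatorname{span}N_K(G(0)):\nabla_xL(0,\theta,\lambda)=0\}.$$
At a nondegenerate point the map $\mu\mapsto\theta$ is injective on $\ker A^*$, so $m\le l$.

**Theorem 4.3.** *Let $K$ be a finite product of polyhedral, second-order and semi-definite cones, and let $0$ be a borderline point. Put*
$$\alpha=\frac1{\min\{2^m-1,\,2^\kappa\}},\qquad\gamma=\frac1{\min\{2^{m-1},\,2^\kappa\}}.$$
*Then $\psi(x)\ge-c\|x\|^{2+\alpha}$ for $x\in\Phi$ near $0$, and $\psi(x)\le c\|x\|^{2+\gamma}$ along a sequence in $\Phi\setminus\{0\}$ tending to $0$. In particular, there is no descent of order below $2+\alpha$ and no growth of order below $2+\gamma$.*

*Proof.* Let $V$ be the range of $A$, which has codimension $m$. By Lemma 4.2 and case 1 of Theorem 2.4, the first inequality holds with $2^{-\kappa}$ in place of $\alpha$. It remains to prove it with $1/(2^m-1)$.

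Take $\mu\in\Lambda\cap\operatorname{ri}M$ and let $P'=P\cap\mu^\perp$. Every $\mu'\in M$ vanishes on $P'$, since $\mu-\varepsilon\mu'\in M$ for small $\varepsilon>0$. Hence $V+\operatorname{span}P'\subset M^\perp$. By Lemma 4.2, $(V,P')$ has exponent $\tau=2^{\dim M-m}$.

If $\dim M=1$, case 2 of Theorem 2.4 applies, and $\tau/(2-\tau)=1/(2^m-1)$. If $\dim M\ge2$, Lemma 4.1 gives $(V,P)$ the exponent $\tau/2\ge2^{1-m}\ge1/(2^m-1)$, and case 1 applies.

Finally, by Lemma 4.2,
$$(\ker A^*,P^*)\ \text{ has exponent }\ 2^{-\min\{\kappa,\ m-\dim M\}}. \tag{11}$$
Since $\dim M\ge1$, case 1 of Theorem 2.5 gives the second inequality. ∎

### 4.1. Polyhedral cone constraints

Here $\kappa=0$, so $\alpha=\gamma=1$ for any number of objectives. The order three is attained for $K=\mathbb R_+$ and $G(x)=x$, with all $f_i=-x^3$ for descent and all $f_i=x^3$ for growth.

### 4.2. Second-order cone constraints

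Let $K$ be a product of $k\ge1$ second-order cones of dimension at least three. We use only the following properties of this admissible cone.

* **(K1)** $K$ is self-dual, $\kappa(K)=k$, and every proper face $D$ has $\kappa(D)<k$. Also $\kappa<k$ unless $G(0)=0$.
* **(K2)** There are linear functionals $a_j,b_j,c_j$, $1\le j\le k$, with $a_j\ge0$, $c_j\ge0$ and $b_j^2\le a_jc_j$ on $K$.
* **(K3)** For $t>0$ and $\beta\in\mathbb R^k$, some point $X(t,\beta)\in K$ has $a_j=t$, $b_j=\beta_j$ and $c_j=\beta_j^2/t$ for all $j$. Its norm is $O(t)$ when all $|\beta_j|\le t$.
* **(K4)** At some $\bar X\in K$, the functional $c_k$ equals $1$ and all the other functionals vanish.

Property (K1) is clear. If $(y_0,y_1,y_2,\dots)$ is the $j$-th block, take $a_j=y_0+y_1$, $b_j=y_2$ and $c_j=y_0-y_1$. The points in (K3) and (K4) are obtained by setting the remaining coordinates to zero.

**Theorem 4.4.** *Let $K$ be a product of $k\ge1$ second-order cones of dimension at least three. Over all nondegenerate borderline points of smooth problems with $l$ objectives, the least orders of descent and growth are those of Table 1. For $l\ge2$ they are attained with quadratic objectives and with $G$ linear and onto.*

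*Proof.* **Step 1: lower bounds.** Since $m\le l$ and $\kappa\le k$, Theorem 4.3 gives every lower bound except the one for growth when $l=k+1$. Consider that case, and note that
$$2^{1-k}\ \ge\ \frac1{2^k-1}\ \ge\ \frac2{2^l-1}.$$
If $\kappa<k$ or $\dim M\ge2$, the exponent in (11) is at least $2^{1-k}$, and case 1 of Theorem 2.5 suffices. So assume that $G(0)=0$ and that $\Lambda$ is a singleton. We may take $P=P^*=\mathbb R^l_+\times K$. Choose a unit vector $d\in C$ with $q(d)=0$.

If $Ad=0$, case 3 of Theorem 2.5 with $\tau=2^{-k}$ gives $\gamma=2/(2^l-1)$.

If $Ad\ne0$, let $P'=P^*\cap(Ad)^\perp$. When the $Y$-component of $Ad$ is nonzero, (K1) gives $\kappa(P')\le k-1$. Otherwise some coordinate $\theta_i$ vanishes on $P'$, and nondegeneracy gives
$$\dim(\ker A^*\cap\operatorname{span}P')-\dim M\le(l-1)-1=k-1.$$
Either way, $(\ker A^*,P')$ has exponent $2^{1-k}$ by Lemma 4.2. Case 2 of Theorem 2.5 gives $\gamma=1/(2^k-1)$, which suffices.

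In the examples below, $G$ is linear and onto. Hence $0$ is nondegenerate and the sigma term vanishes.

**Step 2: descent for $l\le k$.** Let $G(X)=X$, $\alpha=1/(2^l-1)$ and
$$f_1=c_1-a_1b_l,\qquad f_j=c_j-b_{j-1}\quad(2\le j\le l).$$
On the critical cone, (K2) gives successively $c_1=b_1=\dots=c_l=b_l=0$. So the multiplier with $\theta_1=1$ and $\lambda=-c_1$ verifies (N).

For $0<t\le1$, put $\beta_j=\frac12t^{1+2^{l-j}\alpha}$ for $j\le l$, and $\beta_j=0$ otherwise. Since $2^l\alpha=1+\alpha$, at $X(t,\beta)$ we have
$$f_j=-\tfrac14t^{1+2^{l-j+1}\alpha}\le-\tfrac14t^{2+\alpha}\qquad(1\le j\le l).$$
This is descent of order $2+\alpha$. In particular, (S) fails.

**Step 3: descent for $l>k$.** Let $G(X)=X$ and
$$f_1=c_1-a_1^2,\qquad f_j=c_j-b_{j-1}\ \ (2\le j\le k),\qquad f_j=-a_1b_k\ \ (k<j\le l).$$
As before, $b_k=0$ on the critical cone. So the multiplier with $\theta_l=1$ and $\lambda=0$ verifies (N). For $\beta_j=\frac12t^{1+2^{-j}}$, the three kinds of objectives take the values
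$$-\tfrac34t^2,\qquad-\tfrac14t^{1+2^{1-j}},\qquad-\tfrac12t^{2+2^{-k}}$$
at $X(t,\beta)$. This is descent of order $2+2^{-k}$, and again (S) fails.

**Step 4: growth.** For $l=1$, take $G(X)=X$ and $f=\langle p,X\rangle^3$ with $p\in\operatorname{int}K$. Then $q=0$ on $C=K$, and there is growth of order three.

For $l\ge2$, let $G(x)=X$ and make the following choices.

| | variable $x$ | $z$ | $\bar d$ | $r$ | $\delta$ | $\gamma$ |
|---|---|---|---|---|---|---|
| $l\le k$ | $X\in Y$ | $c_k(X)$ | $\bar X$ | $l-1$ | $1$ | $2^{-r}$ |
| $l=k+1$ | $(z,X)\in\mathbb R\times Y$ | free | $(1,0)$ | $k$ | $0$ | $2/(2^{r+1}-1)$ |
| $l\ge k+2$ | $(z,X)\in\mathbb R\times Y$ | free | $(1,0)$ | $k$ | $1$ | $2^{-r}$ |

The functionals with index $j\le r$ vanish at $\bar d$. Put $a=a_1+\dots+a_r$ and $x'=x-z\bar d$, and define
$$f_1=z^2-b_1,\qquad f_j=c_{j-1}-b_j\quad(2\le j\le r),$$
$$f_{r+1}=a+\delta zc_r+\|x'\|^2,\qquad f_j=-z\quad(r+2\le j\le l).$$

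Suppose that growth of order $2+\gamma$ fails. Then $\max\{\psi,0\}=o(t^{2+\gamma})$ along a sequence of feasible points of norm $t\downarrow0$. If $\delta=1$, we have $z\ge-o(t^{2+\gamma})$, either by (K2) or by the bound on $f_l$. In all cases, the bound on $f_{r+1}$ therefore gives $\|x'\|=o(t)$. Thus eventually $|z|\ge ct$, and $z>0$ if $\delta=1$.

The three terms of $f_{r+1}$ are now nonnegative, so each is $o(t^{2+\gamma})$. Since $c_r(x)=c_r(x')$, we get
$$a=o(t^{2+\gamma}),\qquad c_r=\begin{cases}o(t^{1+\gamma})&\text{if }\delta=1,\\ o(t^{1+\gamma/2})&\text{if }\delta=0.\end{cases} \tag{12}$$

On the other hand, the bound on $f_1$ gives $b_1\ge ct^2$, and in particular $a>0$. By (K2), $c_j\ge b_j^2/a$ for $j\le r$. For $j<r$, the bound on $f_{j+1}$ gives $b_{j+1}\ge c_j-o(t^2)$. Induction yields
$$c_j\ge c\,t^{2-(2^j-1)\gamma}\qquad(1\le j\le r).$$
For $j=r$, the exponent equals $1+\gamma$ if $\delta=1$ and $1+\gamma/2$ if $\delta=0$. This contradicts (12). Hence there is growth of order $2+\gamma$, and (N) holds by necessity.

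It remains to show that (S) fails. The direction $\bar d$ is critical. Every multiplier has $\theta_j=0$ for $j\ge r+2$, by stationarity in $z$, and satisfies
$$-\theta_1b_1+\sum_{j=2}^r\theta_j(c_{j-1}-b_j)+\theta_{r+1}a\ge0\quad\text{on }K.$$
Evaluate this at $X(1,\beta)$, where only $\beta_j$ is nonzero, and let $\beta_j\to+\infty$. Taking $j=r,r-1,\dots,1$ in turn gives $\theta_r=\dots=\theta_1=0$. So $\theta_{r+1}=1$. As $f_{r+1}$ vanishes on $\mathbb R\bar d$, we obtain $q(\bar d)=0$. ∎

### 4.3. Semi-definite cone constraints

**Theorem 4.5.** *The conclusions of Theorem 4.4 hold for $K=S^{k+1}_+$ with $k\ge1$.*

*Proof.* The cone is self-dual, its proper faces are copies of $S^p_+$ with $p\le k$, and a nonzero matrix has corank at most $k$. This gives (K1).

Index rows and columns by $0,\dots,k$, and put $a_j=X_{00}$, $b_j=X_{0j}$ and $c_j=X_{jj}$. The principal minors give (K2). For (K3), take $X(t,\beta)=t^{-1}vv^T$ with $v=(t,\beta_1,\dots,\beta_k)^T$. For (K4), take $\bar X=\operatorname{diag}(0,\dots,0,1)$. The proof of Theorem 4.4 now applies without change. ∎

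**Remark 2.** All the examples have $\kappa=k$. They have $m=l$, except in the last row of Step 4, where $m=l-1$. Hence both exponents of Theorem 4.3 are attained for every $m\ge1$ and $\kappa\ge1$.

**Remark 3.** Fractional orders also occur with one objective if nondegeneracy is dropped. For any example above, minimize $\zeta$ subject to $f_i(x)\le\zeta$ for all $i$ and $G(x)\in K$. This problem has the cone $\mathbb R^l_+\times K$ and satisfies Robinson's constraint qualification. Its critical cone is $\{0\}\times C$, and the function $q$ and the order of descent or growth carry over.

## 5. Conclusion

For smooth problems under Robinson's constraint qualification, conditions (N) and (S) always exhaust what first and second derivatives say about efficiency precisely when the cone is polyhedral. For second-order and semi-definite cones, the remaining information appears as descent or growth of order strictly between two and three. At nondegenerate points we determined the least such orders for every number of objectives. At degenerate points our bounds are sharp in terms of $m$ and $\kappa$, but we have not determined the least orders for each fixed pair $(K,l)$.

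## REFERENCES

[1] R. Andreani, G. Haeser, L. M. Mito, H. Ramírez and T. P. Silveira, First- and second-order optimality conditions for second-order cone and semidefinite programming under a constant rank condition, arXiv:2107.04693.

[2] A. Barone-Netto, Jet-detectable extrema, *Proceedings of the American Mathematical Society*, **92** (1984), 604–608.

[3] H. H. Bauschke, J. M. Borwein and W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, *Mathematical Programming*, **86** (1999), 135–160.

[4] G. Bigi, On sufficient second order optimality conditions in multiobjective optimization, *Mathematical Methods of Operations Research*, **63** (2006), 77–85.

[5] G. Bigi and M. Castellani, Second order optimality conditions for differentiable multiobjective problems, *RAIRO Operations Research*, **34** (2000), 411–426.

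[6] J. F. Bonnans, R. Cominetti and A. Shapiro, Second order optimality conditions based on parabolic second order tangent sets, *SIAM Journal on Optimization*, **9** (1999), 466–492.

[7] J. F. Bonnans and H. Ramírez, Perturbation analysis of second-order cone programming problems, *Mathematical Programming*, **104** (2005), 205–227.

[8] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[9] N. H. Chieu, L. V. Hien, T. T. A. Nghia and H. A. Tuan, Second order optimality conditions for strong local minimizers via subgradient graphical derivative, arXiv:1903.05746.

[10] L. Ding, Growth and error bounds for overparameterized Burer–Monteiro formulations of semidefinite programs, arXiv:2612.00572.

[11] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards*, **49** (1952), 263–265.

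[12] B. Jiménez, Strict efficiency in vector optimization, *Journal of Mathematical Analysis and Applications*, **265** (2002), 264–284.

[13] V. Klee, Some characterizations of convex polyhedra, *Acta Mathematica*, **102** (1959), 79–107.

[14] B. F. Lourenço, Amenable cones: error bounds without constraint qualifications, *Mathematical Programming*, **186** (2021), 1–48.

[15] B. F. Lourenço, M. Muramatsu and T. Tsuchiya, Facial reduction and partial polyhedrality, *SIAM Journal on Optimization*, **28** (2018), 2304–2326.

[16] Z.-Q. Luo and J. F. Sturm, Error analysis, in *Handbook of Semidefinite Programming*, Kluwer, Boston, 2000, 163–189.

[17] G. Pataki and A. Touzov, How do exponential size solutions arise in semidefinite programming?, *SIAM Journal on Optimization*, **34** (2024), 977–1005.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

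[19] J. F. Sturm, Error bounds for linear matrix inequalities, *SIAM Journal on Optimization*, **10** (2000), 1228–1248.

[20] L. Zhang, J. Zhang and Y. Zhang, Second-order optimality conditions for cone constrained multi-objective optimization, *Journal of Industrial and Management Optimization*, **14** (2018), 1041–1054.
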